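\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\jj}{\mathsf{j}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}
\begin{document}

\title{Partially Coherent Sparse Channel Estimation Without Extra Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the training overhead caused by packet phase errors in millimeter wave (mmWave) channel estimation. A coherent receiver needs $2K$ measurements to identify every channel with $K$ active coefficients. When training is split into $P$ packets, each with an unknown phase, counting dimensions asks for about $P/2$ more. We show that the extra measurements can be avoided altogether if the active coefficients occur in clusters of a suitable width. For every $P$, we construct beams that stably identify all such channels from exactly $2K$ measurements, with $2^{\lfloor P/2\rfloor}$ measurements per packet and cluster. The exponent is optimal: no design attains $2K$ with packets shorter than $2^{\lfloor P/2\rfloor}/(2P)$. We also prove that stable recovery at this overhead requires exponentially wide clusters, and that for a fixed packet length every design pays asymptotically half a measurement per packet.
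\end{abstract}

\section{Introduction}
Millimeter wave (mmWave) channels are sparse in the angle domain, so compressed sensing (CS) can estimate them with little training. In IEEE 802.11ad/ay, training may span several packets. The oscillator phase hardly moves during a packet, but it changes substantially between packets. Yi, Myers, and Joseph~\cite{yi} modeled this behavior with one unknown phase per packet and developed a matching pursuit algorithm for the resulting \emph{partially coherent} measurements. We ask a design question about their model: can training be split into many packets without adding a single measurement? With a coherent receiver, $2K$ measurements are necessary and sufficient to identify all channels with $K$ active coefficients. Every new packet brings a new unknown, so one expects the answer to be no.

We first review what is known. Algorithms for measurements with unknown phases or gains appear in~\cite{yi,hu,ling,kornprobst}. The smallest measurement counts that cover all signals come from dimension arguments. For packets of length one, the problem is phase retrieval. There, $4K-2$ generic measurements suffice for sparse vectors~\cite{wangxu,akcakaya}, and $4N-4$ suffice on all of $\CC^N$~\cite{conca}. Such arguments extend to general compact groups~\cite{bendory}. For $P$ packets, they give $2K+\lceil P/2\rceil-1$ measurements (see Sec.~\ref{sec:compare}). Dimension counts need not be optimal. Special frames improve on $4N-4$ by one for $N=4$~\cite{vinzant} and $N=6$~\cite{kim}. Arbitrary quadratic measurements can save up to order $\log N$, and topology rules out larger savings~\cite{hmw}. To our knowledge, neither a design that removes the dependence on $P$ nor a corresponding converse was known for partially coherent measurements.

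Our main contribution is such a design for clustered channels. It uses exactly $2K$ measurements for any number of packets, and it is stable under noise. The packets are coupled through anticommuting matrices, like those in orthogonal space-time codes~\cite{tarokh}, so their length grows as $2^{P/2}$. We then prove that this growth is unavoidable. Together, the results determine the shortest possible packet length within a factor of $2P$, and within a factor of two for infinitely many $P$. Finally, we show that the cluster structure cannot be dropped if stability is required.

\section{Channel model and frame structure}
We consider a narrowband link with $N$ transmit antennas and one receive antenna. Let $x\in\CC^N$ be the angle-domain channel. We divide the angles into $n$ fixed blocks of width $B$, so $N=nB$. The channel has at most $L$ nonzero blocks, called \emph{clusters}, at unknown positions. We write $\mathcal X$ for the set of these channels, put $K=LB$, and assume $n\ge2L$. This is the block-sparse model of~\cite{eldar}, and $B=1$ gives the sparse model of~\cite{yi}.

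The transmitter sends $P\ge2$ packets with $M$ beams each. Packet $p$ yields
\begin{equation}
y_p=e^{\jj\phi_p}A_px+w_p ,
\label{eq:model}
\end{equation}
where $A_p\in\CC^{M\times N}$ is set by the beams, $\phi_p$ is unknown, and $w_p$ is noise. A \emph{design} is the matrix $A$ obtained by stacking the $A_p$. We allow arbitrary complex beam weights.

The channel can only be found up to a global phase, so we use the distances
\begin{align*}
d(x,x')&=\min_{|c|=1}\|x-cx'\|,\\
d_A(x,x')^2&=\sum_{p=1}^P d(A_px,A_px')^2 .
\end{align*}
A design is \emph{identifying} if $d_A(x,x')=0$ implies $d(x,x')=0$ for all $x,x'\in\mathcal X$. It is \emph{stable} if $d\le\kappa\,d_A$ on $\mathcal X\times\mathcal X$ for some finite $\kappa$. For a stable design, a joint least squares fit of the channel and the phases in \eqref{eq:model} has error $d(\hat x,x)\le2\kappa\|w\|$, by the triangle inequality.

An identifying design is injective on the span of any $2L$ blocks. Otherwise, a null vector splits as $x-x'$, where $x,x'\in\mathcal X$ have disjoint supports. Hence
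\begin{equation}
MP\ge2K,
\label{eq:coherent}
\end{equation}
and this bound holds even when the phases are known. Our goal is to attain it when they are not.

Throughout, $q=\lfloor P/2\rfloor$, $\TT$ is the unit circle, and $\nu(r)$ is the exponent of $2$ in the integer $r$. A star denotes the conjugate transpose, and matrices carry the Frobenius norm.

\section{Beam Design and Its Limits}
In this section, we first construct the beams and then show that their packet length cannot be substantially reduced. We take $P\ge3$ in the construction, since generic beams already identify the channel from $2K$ measurements when $P=2$.

\subsection{A design with $2K$ measurements}
Let $B=Pb$, where $b$ is a multiple of $2^{q-1}$. We arrange $x$ as a matrix $X\in\CC^{B\times n}$ whose columns are its blocks. The design measures the $2BL=2K$ entries of
\begin{equation}
\mathcal A(X)=\begin{bmatrix}XC & VXC+XC'\end{bmatrix},
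\label{eq:design}
\end{equation}
where $C,C'\in\CC^{n\times L}$ and $V\in\CC^{B\times B}$ is Hermitian. Each entry is linear in $x$ and corresponds to one beam. Packet $p$ carries the $p^{\mathrm{th}}$ group of $b$ rows, so $M=2Lb$. Without noise, the receiver observes $\Phi\mathcal A(X)$, where
\[
\Phi=\diag(\lambda)\otimes I_b,\qquad \lambda_p=e^{\jj\phi_p}.
\]

The matrices $C$ and $C'$ locate the clusters. For a set $S$ of $L$ blocks, let $C_S$ and $C'_S$ contain the rows indexed by $S$, and let $G_S=C_S^{-1}C'_S$. We require two properties.
\begin{enumerate}
\item[(C1)] Any $L$ rows of $C$ are linearly independent, and so are any $2L$ rows of $[\,C\ \ C'\,]$.
\item[(C2)] For all $S,S'$, the matrix $G_S-G_{S'}$ has no nonzero real eigenvalue. Its zero eigenvalue, if present, has equal algebraic and geometric multiplicities.
\end{enumerate}
The matrix $V$ resolves the packet phases. Its existence is the main step.

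\begin{lemma}\label{lem:V}
If $P\ge3$ and $2^{q-1}$ divides $b$, there is a Hermitian $V\in\CC^{Pb\times Pb}$ such that, for every $\lambda\in\TT^P$, the matrix $\Phi$ acts as a scalar on the kernel of $\Phi^*V\Phi-V$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{prop}\label{prop:design}
Let $P\ge3$, $L\ge1$, and $n\ge2L$, and let $B$ be a multiple of $P2^{q-1}$. Matrices satisfying (C1) and (C2) exist. With these matrices and $V$ from Lemma~\ref{lem:V}, the design \eqref{eq:design} is stable and has $MP=2K$.
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

To see the mechanism, suppose that channels supported on $S$ and $S'$ give the same observation. Then $Z=XC$ satisfies
\[
(\Phi^*V\Phi-V)Z=Z(G_S-G_{S'}).
\]
The factor on the left has a real spectrum, whereas the only possible real eigenvalue of $G_S-G_{S'}$ is zero. Both sides must therefore vanish. Lemma~\ref{lem:V} then reduces the $P$ phases to one global phase, and a coherent CS problem remains.

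\subsection{Limits on the packet length and the cluster width}
The next result applies to every design and every cluster width. It does not assume stability.

\begin{prop}\label{prop:converse}
Every identifying design satisfies the following.
\begin{enumerate}
\item[(a)] If $MP=2K$, then $\nu(MP)\ge\nu(q!)$. In particular, $M\ge2^q/(2P)$.
\item[(b)] In all cases, $MP>2K+q-M-\log_2K-4$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

Let $M^\star(P)$ be the smallest packet length of an identifying design with $MP=2K$, over all $B$, $L$, and $n\ge2L$. Part (a) and Proposition~\ref{prop:design} with $L=1$ give
\begin{equation}
\frac{2^{\lfloor P/2\rfloor}}{2P}\le M^\star(P)\le2^{\lfloor P/2\rfloor}.
\label{eq:main}
\end{equation}
If $P=2^k+1\ge3$, then $\nu(q!)=q-1$, so $M^\star(P)$ is either $2^{q-1}$ or $2^q$. Likewise, for each fixed $L$, the smallest cluster width that permits $MP=2K$ is $2^{P/2+O(\log P)}$.

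Part (a) leaves open whether many narrow clusters could replace a few wide ones. For stable designs, they cannot.

\begin{prop}\label{prop:width}
If a stable design has $MP=2K$, then $P\le4\nu(B)+6$, regardless of $L$.
\end{prop}
\begin{proof}
See Appendix D.
\end{proof}

\section{Comparison With Benchmarks}
\label{sec:compare}
\subsection{Benchmark designs}
\subsubsection{Coherent CS}
With known phases, any $2K\times N$ matrix that is injective on every $2L$ blocks attains \eqref{eq:coherent}.

\subsubsection{Generic beams}
The dimension argument of~\cite{wangxu,bendory} applies as follows. Fix two supports. An ambiguity is a pair with $d(x,x')>0$ and $A_p(x-\lambda_px')=0$ for all $p$, where we may take $\lambda_1=1$. Up to a common complex factor, the pair has $4K-2$ real parameters, and the phases have $P-1$. Each choice imposes $2MP$ independent real linear conditions on $A$. Thus almost every design is identifying when $2MP>4K+P-3$, that is, when
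\begin{equation}
MP\ge2K+\lceil P/2\rceil-1.
\label{eq:generic}
\end{equation}

\subsection{Results and discussion}
Table~\ref{tab:counts} lists exact counts for one cluster. With the packet length $M=16$ used in~\cite{yi}, nine packets need no extra measurement.

\begin{table}[h]
\centering
\caption{Measurement counts for $L=1$ and $K=B=P2^{q-1}$}
\label{tab:counts}
\begin{tabular}{lrrrr}
\hline
Packets $P$ & 3 & 5 & 9 & 17\\
\hline
Coherent minimum \eqref{eq:coherent} & 6 & 20 & 144 & 4352\\
Generic guarantee \eqref{eq:generic} & 7 & 22 & 148 & 4360\\
Proposed design & 6 & 20 & 144 & 4352\\
\hline
Proposed packet length & 2 & 4 & 16 & 256\\
Lower bound on $M^\star(P)$ & 2 & 2 & 8 & 128\\
\hline
\end{tabular}
\end{table}

There are two regimes. With suitable clusters, the whole excess in \eqref{eq:generic} can be removed for a number of packets that grows like $2\log_2K$. For a fixed packet length, Proposition~\ref{prop:converse}(b) shows that \eqref{eq:generic} is optimal up to $O(\log K)$. The minimum overhead is then
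\[
\frac{4M}{2M-1}\,K+O_M(\log K).
\]

These results describe a fundamental limit, and the absolute savings are small. We do not bound the constant $\kappa$ or give a fast decoder. The beams also need amplitude control, which a single phase shifter per antenna does not provide.

\section{Conclusions and Future Work}
We showed that training can be split into arbitrarily many phase-incoherent packets while keeping the coherent overhead of $2K$ measurements. The shortest packet length that permits this is $2^{P/2+O(\log P)}$, and stable recovery also requires exponentially wide clusters. It remains to close the polynomial gap in \eqref{eq:main}, to find the best constant in Proposition~\ref{prop:width} when $L$ grows with $P$, and to obtain well-conditioned designs with constant-modulus beams.

\section*{Appendix A: Proof of Lemma~\ref{lem:V}}
Put $g=P-3$. Tensor products of Pauli matrices give $2q-1\ge g+1$ pairwise anticommuting Hermitian unitary matrices of size $2^{q-1}$. Tensoring with an identity gives such matrices $\Gamma_0,\dots,\Gamma_g$ of size $b$. We take
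\[
V=V_0\otimes\Gamma_0+\epsilon\sum_{i=1}^gV_i\otimes\Gamma_i ,
\]
with generic Hermitian $V_i\in\CC^{P\times P}$ and a small $\epsilon>0$. Sums of this form also occur as spectral localizers~\cite{loring}. Write $D=\diag(\lambda)$ and $H_i(\lambda)=D^*V_iD-V_i$. Then $H(\lambda)=\Phi^*V\Phi-V$ equals
\[
H_0(\lambda)\otimes\Gamma_0+\epsilon\sum_{i=1}^gH_i(\lambda)\otimes\Gamma_i .
\]
A \emph{level set} of $\lambda$ is a set $\{p:\lambda_p=c\}$. We call $\lambda$ \emph{spread} if all its level sets have fewer than $P/2$ elements.

\emph{Step 1: Normalizing the phases.} For $|w|<1$ and $|c|=1$, the map $\mu(s)=c(s-w)/(1-\bar ws)$ is a bijection of $\TT$, and
\[
\overline{\mu(s)}\mu(s')-1=\frac{(1-|w|^2)(\bar ss'-1)}{(1-w\bar s)(1-\bar ws')}.
\]
Applying $\mu$ to each entry of $\lambda$ therefore gives
\begin{equation}
H_i(\mu(\lambda))=W^*H_i(\lambda)W
\label{eq:mobius}
\end{equation}
for all $i$, with the same invertible $W=\sqrt{1-|w|^2}\,(I-\bar wD)^{-1}$.

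We use two normalizations of a spread $\lambda$. First, it has three distinct entries, which some $\mu$ sends to $1,\jj,-1$ in some order.

Second, some $\mu$ gives $\sum_p\mu(\lambda_p)=0$. This is the conformal barycenter construction~\cite{douady}. Indeed, the function
\[
w\mapsto\sum_p\log\frac{|1-\bar w\lambda_p|^2}{1-|w|^2}
\]
tends to infinity as $|w|\to1$, because each level set has fewer than $P/2$ elements. Its $\bar w$-derivative is $-(1-|w|^2)^{-1}\sum_p\mu(\lambda_p)$ with $c=1$, and this vanishes at a minimum.

\emph{Step 2: Choosing the $V_i$.} Almost every $V_0$ has the property
\begin{equation}
V_0(J,J^c)\text{ is injective whenever }|J|\ge P/2.
\label{eq:blocks}
\end{equation}
We claim that, for almost every $(V_0,\dots,V_g)$, no spread $\lambda$ and nonzero $R\succeq0$ satisfy
\begin{equation}
H_0(\lambda)R=0,\qquad \tr(H_i(\lambda)R)=0\quad(1\le i\le g).
\label{eq:bad}
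\end{equation}
By \eqref{eq:mobius}, we can replace $(\lambda,R)$ by $(\mu(\lambda),W^{-1}R(W^*)^{-1})$. So we may assume that three entries of $\lambda$ are $1,\jj,-1$. These $\lambda$ form a set of dimension $P-3$.

Let $T=DRD^*-R$, so that $\tr(H_iR)=\tr(V_iT)$. We have $T\ne0$. Otherwise $R$ commutes with $D$, and a nonzero column $z$ of $R$ is supported on one level set $J$. The rows of $H_0z=0$ outside $J$ then give $V_0(J^c,J)z_J=0$, contrary to \eqref{eq:blocks}. We scale $R$ so that $\|T\|=1$.

All sets below are semialgebraic, so the usual rules for stratifications and for the dimensions of fibers and projections apply~\cite{bcr}. Fix $\lambda$. Partition the $P^2$-dimensional space of matrices $V_0$ into finitely many smooth semialgebraic manifolds, on each of which $H_0(\lambda)$ has constant rank. Along a smooth curve in one manifold, each kernel vector $z$ of $H_0$ extends to a smooth curve of kernel vectors. Differentiating $z^*H_0z=0$ gives $z^*\dot H_0z=0$. Since $R$ is a sum of terms $zz^*$ with $H_0z=0$,
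\[
\tr(\dot V_0T)=\tr(\dot H_0R)=0 .
\]
Thus $T$ is a unit normal to the manifold at $V_0$. The possible pairs $(V_0,T)$ therefore have dimension at most $P^2-1$.

Given $T$, each of $V_1,\dots,V_g$ lies in a hyperplane. Letting $\lambda$ vary, the tuples that satisfy \eqref{eq:blocks} and admit a solution of \eqref{eq:bad} have dimension at most
\[
(P-3)+(g+1)(P^2-1)=(g+1)P^2-1 .
\]
This proves the claim. Fix a tuple for which both the claim and \eqref{eq:blocks} hold.

\emph{Step 3: Spread phases.} We show that, for all small $\epsilon>0$, $H(\lambda)$ is invertible for every spread $\lambda$. Otherwise, along a sequence $\epsilon\to0$, there are spread $\lambda$ and unit vectors $\xi$ with $H(\lambda)\xi=0$. By Step 1, we may assume $\sum_p\lambda_p=0$.

The matrix $H_l\otimes\Gamma_i\Gamma_l$ is skew-Hermitian for $l\ne i$. Hence, for $1\le i\le g$,
\[
0=\operatorname{Re}\,\xi^*(I\otimes\Gamma_i)H\xi=\epsilon\,\xi^*(H_i\otimes I)\xi .
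\]
Divide by $\epsilon$ and pass to a convergent subsequence. The limit $(\lambda,\xi)$ has $\sum_p\lambda_p=0$ and
\[
(H_0\otimes I)\xi=0,\qquad\xi^*(H_i\otimes I)\xi=0\quad(1\le i\le g).
\]
Write $\xi=\sum_kz_k\otimes e_k$ in the standard basis of $\CC^b$. Then $R=\sum_kz_kz_k^*$ is a nonzero solution of \eqref{eq:bad}. By Step 2, the limit $\lambda$ has a level set $J$ with $|J|\ge P/2$.

Since $\sum_p\lambda_p=0$, we must have $|J|=P/2$, with $\lambda$ equal to $c$ on $J$ and to $-c$ on $J^c$. Then $H_0$ has zero diagonal blocks and the off-diagonal blocks $-2V_0(J,J^c)$ and $-2V_0(J^c,J)$. It is invertible by \eqref{eq:blocks}, which contradicts $H_0R=0$.

\emph{Step 4: The remaining phases.} By \eqref{eq:blocks}, for small $\epsilon$, the block submatrix $V(J,J^c)$ is injective whenever $|J|\ge P/2$. Suppose that $\lambda=c$ on such a set $J$ and that $H\xi=0$. Then
\[
V(\Phi-cI)\xi=(\Phi-cI)V\xi .
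\]
Both $(\Phi-cI)\xi$ and the right-hand side vanish on the blocks in $J$. Injectivity gives $\Phi\xi=c\xi$, which completes the proof.

\section*{Appendix B: Proof of Proposition~\ref{prop:design}}
\emph{Step 1: Existence of $C$ and $C'$.} Property (C1) is generic. Fix $S,S'$, and put $i=|S\cap S'|$ and $\Delta=G_S-G_{S'}$. The rows of $C$ indexed by $S\cap S'$ are independent left null vectors of $\Delta$. So zero has geometric multiplicity at least $i$.

If $C'$ agrees with $C$ on the rows in $S\setminus S'$ and vanishes elsewhere, then $\Delta$ is a projection of rank $L-i$. Thus the coefficient of $s^i$ in $\det(sI-\Delta)$ is a nonzero rational function of $(C,C')$. Generically, both multiplicities equal $i$ for all $S,S'$.

Multiplying $C'$ by $c\in\TT$ preserves these properties and rotates all the spectra. For all but finitely many $c$, no nonzero eigenvalue is real. This gives (C2).

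\emph{Step 2: Stability on a linear space.} We use the standard lifting argument from phase retrieval (see, e.g.,~\cite{balan}). Any two vectors, not both zero, satisfy
\begin{equation}
\tfrac12d(z,z')\le\frac{\|zz^*-z'z'^*\|}{\|z\|+\|z'\|}\le d(z,z').
\label{eq:lift}
\end{equation}
To check this, rotate $z'$ so that $z^*z'\ge0$, and put $u=z+z'$ and $v=z-z'$. Then $\|v\|=d(z,z')$, and the squared numerator is $(\|u\|^2\|v\|^2+|u^*v|^2)/2$. The denominator lies between $\|u\|$ and $\sqrt2\|u\|$.

Consider the auxiliary design $\mathcal B(Z)=[\,Z\ \ VZ\,]$ on all of $\CC^{B\times L}$, with the same grouping of rows into packets. If $\mathcal B(Z')=\Phi\mathcal B(Z)$, then $Z'=\Phi Z$ and $(\Phi^*V\Phi-V)Z=0$. Lemma~\ref{lem:V} gives $d(Z,Z')=0$.

Vectorize $Z$ as $z$, and let $\mathcal B_p$ be the packet matrices of $\mathcal B$. The matrices $Q=zz^*-z'z'^*$ form a closed cone: they are the Hermitian matrices with at most one positive and at most one negative eigenvalue. We have just shown that $\sum_p\|\mathcal B_pQ\mathcal B_p^*\|$ vanishes on this cone only at $Q=0$. By compactness, it is at least a positive constant times $\|Q\|$. Applying \eqref{eq:lift} to both sides gives
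\begin{equation}
d(Z,Z')\le\kappa_0\,d_{\mathcal B}(Z,Z')
\label{eq:dense}
\end{equation}
for a constant $\kappa_0$ and all $Z,Z'$.

\emph{Step 3: Unknown supports.} Let $X$ and $X'$ be supported on sets $S$ and $S'$ of $L$ blocks. Put $\delta=d_A(x,x')$, and choose $\Phi$ with $\|\mathcal A(X')-\Phi\mathcal A(X)\|=\delta$. The implied constants below depend only on the design.

With $Z=XC$ and $Z'=X'C$, we have $XC'=ZG_S$ and $X'C'=Z'G_{S'}$. The first half of \eqref{eq:design} gives $Z'=\Phi Z+O(\delta)$. Substituting into the second half and multiplying by $\Phi^*$ gives
\begin{equation}
HZ=Z\Delta+O(\delta),\qquad H=\Phi^*V\Phi-V .
\label{eq:sylvester}
\end{equation}
By (C2), there is a polynomial $f$ without real roots such that $\Delta f(\Delta)=0$. Since $\|H\|\le2\|V\|$, iterating \eqref{eq:sylvester} yields
\[
f(H)HZ=Z\Delta f(\Delta)+O(\delta)=O(\delta).
\]
The matrix $H$ is Hermitian, so the singular values of $f(H)$ are at least $\min_{s\in\mathbb R}|f(s)|>0$. Hence $HZ=O(\delta)$, and $Z\Delta=O(\delta)$ by \eqref{eq:sylvester}.

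Next, $d_{\mathcal B}(Z,\Phi Z)\le\|HZ\|$. So \eqref{eq:dense} gives $\Phi Z=cZ+O(\delta)$ for some $c\in\TT$. Therefore
\begin{align*}
(X'-cX)C&=Z'-cZ=O(\delta),\\
(X'-cX)C'&=(Z'-cZ)G_{S'}-cZ\Delta=O(\delta).
\end{align*}
The matrix $X'-cX$ has at most $2L$ nonzero columns. By (C1), $\|X'-cX\|=O(\delta)$, which proves stability.

\section*{Appendix C: Proof of Proposition~\ref{prop:converse}}
We restrict the design to one support, so each $A_p$ acts on $\CC^K$, and put $m=MP$. The argument is in the tradition of the nonembedding theorems used in~\cite{hmw}. Comparing equivariant Euler classes by evaluating a character is a known technique, used for example in~\cite{furuta}. Here we apply it over the torus of packet phases.

Let $G=\ZZ/2$, with sign representation $\sigma$. Let $\mathrm K_G$ denote complex equivariant K-theory with compact supports. A complex $G$-bundle $E$ over a compact $G$-space $Y$ has Euler class $e(E)=\sum_i(-1)^i[\wedge^iE]$. We use the following standard facts~\cite{segal}.
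\begin{enumerate}
\item[(F1)] The Euler class is multiplicative under direct sums. It vanishes if the bundle has a nowhere zero equivariant section.
\item[(F2)] By the Thom isomorphism, the image of the restriction $\mathrm K_G(E)\to\mathrm K_G(Y)$ is the ideal generated by $e(E)$. This ideal is also the kernel of the pullback to the sphere bundle $S(E)$.
\item[(F3)] For the trivial action on complex projective space $\mathbb P^{K-1}$, we have $\mathrm K_G(\mathbb P^{K-1})=\mathcal R[\sigma]/(\sigma^2-1)$. Here $\mathcal R=\ZZ[z]/(1-z)^K$, and $z$ is the dual of the tautological line bundle.
\end{enumerate}

\emph{Step 1: An equivariant section.} Let $Y=\mathbb P^{K-1}\times\TT^{2q}$, with points $(\ell,\lambda)$. The group fixes the line $\ell$ and conjugates $\lambda$. If $P$ is odd, we set $\lambda_P=1$. Define the bundles
\[
E=\Hom(\ell,\ell^\perp),\qquad F=\bigoplus_{p=1}^P\Hom(\ell,\CC^M).
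\]
The generator of $G$ maps the fiber over $(\ell,\lambda)$ to the fiber over $(\ell,\bar\lambda)$. We let it multiply by $-1$ on $E$ and by $-\bar\lambda_p$ on the $p^{\mathrm{th}}$ summand of $F$.

For a point $(\ell,\lambda,\psi)$ of $S(E)$ and $u\in\ell$, put
\[
s_p(u)=A_p(u+\psi u)-\lambda_pA_p(u-\psi u).
\]
Replacing $(\lambda,\psi)$ by $(\bar\lambda,-\psi)$ multiplies $s_p$ by $-\bar\lambda_p$. So $s$ is an equivariant section of the pullback of $F$. It is nowhere zero, because the design is identifying and $u\pm\psi u$ are linearly independent for $u\ne0$. By (F1) and (F2),
\begin{equation}
e(F)=e(E)\zeta\quad\text{for some }\zeta\in\mathrm K_G(Y).
\label{eq:euler}
\end{equation}

\emph{Step 2: Summing over the fixed points.} For $\tau\in\{\pm1\}^{2q}$, let $\chi_\tau:\mathrm K_G(Y)\to\mathcal R$ restrict to $\lambda=\tau$ and then set $\sigma=-1$. Since $E\oplus\sigma=\Hom(\ell,\CC^K)\otimes\sigma$,
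\[
2\chi_\tau(e(E))=(1+z)^K,\quad\chi_\tau(e(F))=\prod_{p=1}^P(1+\tau_pz)^M,
\]
where $\tau_P=1$ for odd $P$. We claim that
\begin{equation}
\sum_\tau\tau_1\cdots\tau_{2q}\,\chi_\tau(\zeta)\in2^q\mathcal R .
\label{eq:alt}
\end{equation}

Let $r_p$ be the equivariant retraction that sets $\lambda_p=-1$. It splits the exact sequence of the closed subspace $\{\lambda_p=-1\}$. Thus $1-r_p^*$ projects onto the summand given by the compactly supported K-theory of $\{\lambda_p\ne-1\}$. This splitting is natural in the other factors. Applying it to each circle in turn shows that $\prod_{p=1}^{2q}(1-r_p^*)\zeta$ comes from
\[
\mathrm K_G\big(\mathbb P^{K-1}\times(\TT\setminus\{-1\})^{2q}\big).
\]
As a $G$-space, $(\TT\setminus\{-1\})^{2q}$ is $\mathbb R^{2q}$ with the action $-I$. This is $\sigma^{\oplus q}$, with origin $\lambda=(1,\dots,1)$. By (F2), the restriction of our class to the origin is a multiple of $(1-\sigma)^q$. Setting $\sigma=-1$ proves \eqref{eq:alt}.

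Taking the same alternating sum in \eqref{eq:euler} gives
\begin{multline}
2\big[(1+z)^M-(1-z)^M\big]^{2q}(1+z)^{M(P-2q)}\\
=2^q(1+z)^K\eta
\label{eq:div}
\end{multline}
for some $\eta\in\mathcal R$. Substitute $z=1-2y$, and define
\[
\gamma(y)=(1-y)^M-y^M,\quad h(y)=\frac{\gamma(y)^{2q}}{(1-y)^{K_0}}=\sum_{i\ge0}h_iy^i,
\]
where $K_0=K-M(P-2q)$. Then \eqref{eq:div} says that $\eta=2^{m+1-q-K}h$ in $\mathbb Q[y]/(y^K)$. Since $\eta$ is an integer polynomial in $2y$,
\begin{equation}
\nu(h_i)\ge i+K+q-m-1\qquad(0\le i<K).
\label{eq:val}
\end{equation}
The same bounds hold for the coefficients of $h(y)/(1-2y)^2$, because $z$ is a unit of $\mathcal R$.

\emph{Step 3: Part (a).} Let $m=2K$, and let $\beta$ be the coefficient of $y^{K-1}$ in $h(y)/(1-2y)^2$. By \eqref{eq:val}, $\nu(\beta)\ge q-2$. Writing $\beta$ as a residue and substituting $y=w/(1+w)$ gives
\[
\beta=[w^{K-1}]\frac{(1-w^M)^{2q}}{(1-w)^2}=\sum_{k=0}^q(-1)^k\binom{2q}{k}(K-kM).
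\]
Let $c_q=\frac1q\binom{2q-2}{q-1}$. Extracting coefficients from $(1-w)^{2q}/(1-w)^2$ and $(1-w)^{2q}/(1-w)$ gives
\begin{align*}
\sum_{k=0}^q(-1)^k\binom{2q}{k}(q-k)&=(-1)^{q-1}q\,c_q,\\
\sum_{k=0}^q(-1)^k\binom{2q}{k}&=(-1)^q(2q-1)c_q .
\end{align*}
For even $P$, we have $K=qM$ and $|\beta|=Kc_q$. For odd $P$, we have $K=qM+M/2$ and $|\beta|=Mc_q/2=Kc_q/P$. Moreover, $\nu(c_q)=q-1-\nu(q!)$. In both cases,
\[
\nu(K)+q-1-\nu(q!)\ge q-2,
\]
which is $\nu(MP)\ge\nu(q!)$.

It follows that $\nu(M)\ge\nu(q!)$ for odd $P$ and $\nu(M)\ge\nu((q-1)!)-1$ for even $P$. Legendre's formula gives $\nu(r!)\ge r-\log_2(r+1)$. Hence $M\ge2^q/(2P)$ in both cases.

\emph{Step 4: Part (b).} If $m\ge4K$, then $m\ge2K+m/2\ge2K+q$. If $M\ge K$, then $m+M\ge2K+P-1\ge2K+q$. So assume $m<4K$ and $M<K$, which implies $K_0\ge1$. Put $r=2K+q-m-M-2$. If (b) fails, then $2^r\ge4K$.

The series $h$ satisfies $ah'=fh$, where the prime denotes differentiation and
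\[
a=(1-y)\gamma,\qquad f=2q(1-y)\gamma'+K_0\gamma .
\]
These are integer polynomials of degrees at most $M+1$ and $M$. Let $\tilde h=\sum_{i<K}h_iy^i$. The coefficients of $a\tilde h'-f\tilde h$ vanish below degree $K-1$. The others are integer combinations of the $h_i$ with $K-1-M\le i<K$, so \eqref{eq:val} makes them divisible by $2^r$. Since $ah$ has constant term one,
\[
(\tilde h/h)'=\frac{a\tilde h'-f\tilde h}{ah}\in2^r\ZZ[[y]].
\]
Therefore the coefficient of $y^k$ in $\tilde h/h$ is even for $0<k<2^r$. Consequently, $\gamma^{2q}$ and $(1-y)^{K_0}\tilde h$ agree modulo $2$ in all degrees below $2^r$. Both polynomials have degree below $4K$, so they agree modulo $2$ entirely. Their values at $y=1$ are $1$ and $0$, a contradiction.

\section*{Appendix D: Proof of Proposition~\ref{prop:width}}
We use the theorem of Adams, Lax, and Phillips~\cite{alp}: if every nontrivial real linear combination of $k$ complex $B\times B$ matrices is invertible, then $k\le2\nu(B)+2$.

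Choose sets $S,S'$ of $L$ blocks that share exactly one block, and put $k=\lceil P/2\rceil-1$. Let $v\ne0$ be supported on the shared block. The set $J=\{p:A_pv\ne0\}$ is nonempty, and we claim that $|J|\ge k+1$. Otherwise $M|J|<K$, so some $u\ne0$ supported on $S$ has $A_pu=0$ for all $p\in J$. Then $u$ and $v$ are independent, but $d_A(v+u,v-u)=0$. This is impossible for an identifying design.

The $2L-1$ blocks in $S\cup S'$ have an image of codimension $B$ under $A$. Let $\Pi:\CC^{2K}\to\CC^B$ be a linear map with this image as its kernel. For a real polynomial $t$ of degree at most $k$ with $t(0)=0$, put
\[
D_t=\diag(t(1),\dots,t(P))\otimes I_M .
\]
We show that $\Pi D_tA$ is invertible on the shared block whenever $t\ne0$.

Suppose that $\Pi D_tAv=0$ with $v\ne0$ on that block. Then $\jj D_tAv=A(u-u')$ for some $u$ supported on $S$ and $u'$ supported on $S'$. The channels $x=v+\epsilon u$ and $x'=v+\epsilon u'$ satisfy
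\[
Ax-e^{\jj\epsilon D_t}Ax'=O(\epsilon^2).
\]
Stability and \eqref{eq:lift} give $xx^*-x'x'^*=O(\epsilon^2)$. The first-order term $(u-u')v^*+v(u-u')^*$ must vanish, so $u-u'=\jj cv$ for a real $c$. Hence $t(p)=c$ at the $k+1$ or more points of $J$. This makes $t$ constant, and therefore zero.

The polynomials $t$ form a real space of dimension $k$. Thus $\lceil P/2\rceil-1\le2\nu(B)+2$, and $P\le4\nu(B)+6$.

\end{document}
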